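# SINGLY-CONSTRAINED CONCAVE ALLOCATION IN INTEGERS TAKES Θ(n 2ⁿ log U) FUNCTION EVALUATIONS WHEN THE RANGE U IS LARGE

Claude

*Autonomous unpublished manuscript*

## FOREWORD

This paper grew out of a report by J. T. McGill.¹ He solved the integer allocation problem when every unit consumes the same amount of the resource, in some cases by rounding the continuous solution. He also showed by example that the multiplier method can fail when consumption is unequal. The question considered here is how much any method must learn about the functions in that case.

---

1. J. T. McGill, *Solution of Singly-Constrained Concave Allocation Problems*, IDA Research Paper P-619 (January 1970).

## ABSTRACT

An integer allocation is sought which solves

$$\text{maximize } \sum_{i=1}^n f_i(x_i)\quad\text{subject to}\quad \sum_{i=1}^n g_i(x_i)\le m,\qquad 0\le x_i\le U,$$

where the $f_i$ are concave, the $g_i$ are convex, and the functions are known only through evaluations. For $n\ge3$ and $U\ge2^{n^4}$, the worst-case number of evaluations required is shown to be $\Theta(n2^n\log U)$, with absolute constants.

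The lower bound holds already for $U\ge 2^{20n}$. It applies to randomized algorithms, with a known linear constraint, even if the continuous solution is supplied. The upper bound is deterministic and counts evaluations, not running time. Its proof shows that any convex integer program on $\{0,\ldots,U\}^n$ can be solved with $O(2^n(\log U+n^3\log n))$ first-order queries. For large $U$ this removes a factor of $n$ from the centerpoint bound and is best possible.

## I. INTRODUCTION

Special structure in a mathematical program is valuable to the extent that it reduces the work of solution. Separability and the presence of only one constraint are two of the simplest such structures. This paper measures what they are worth when the variables must be integers.

The problem is to find $x$ which solves

$$\text{maximize } \sum_{i=1}^n f_i(x_i) \tag{1}$$

subject to

$$\sum_{i=1}^n g_i(x_i)\le m, \tag{2}$$

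$$x_i\in\{0,1,\ldots,U\},\qquad i=1,\ldots,n. \tag{3}$$

Each return function $f_i$ is concave and each utilization function $g_i$ is convex. An "evaluation" gives the exact value of one function at one point. All other computation is free. A randomized algorithm is said to solve the problem if, on every instance, it finds an optimal allocation with probability at least $1/2$. The symbol $\log$ denotes the logarithm to base 2.

When $g_i(x)=x$, marginal analysis applies and $O(n\log U)$ evaluations suffice.¹ Polynomially many suffice for linear constraints with small subdeterminants.² For general $g_i$ the problem is NP-hard, and pseudo-polynomial algorithms and approximation schemes are available.³

NP-hardness does not settle the number of evaluations. A zero-one knapsack problem, for instance, is completely known after $O(n)$ of them. The unconditional lower bounds for separable objectives known to the author are of order at most $n\log U$.⁴

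More is known without separability. For general convex integer programs, the work of Basu, Oertel, and others gives a lower bound of order $2^n\log U$ and an upper bound of order $n2^n\log U$ on the number of first-order queries.⁵ The lower bound places independent search problems on exponentially many parallel lines. A separable function seems to leave no room for this, since one value $f_i(x_i)$ is shared by all allocations having that coordinate.

Two results are proved here. First, one linear constraint can produce $2^{n-2}$ parallel lines whose relevant parts are separated in every coordinate. Each line can be made to cost order $n\log U$ evaluations. Second, the general upper bound can be reduced by a factor of $n$ when $U$ is large. Since a first-order query costs $O(n)$ evaluations, the two results meet at $\Theta(n2^n\log U)$ for $n\ge3$ and $U\ge2^{n^4}$.

Section II gives the lower bound and Section III the upper bound. Section IV combines them and compares the allocation problem with general convex integer programs. Examples appear in Section V.

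---

1. G. N. Frederickson and D. B. Johnson, "The Complexity of Selection and Ranking in X+Y and Matrices with Sorted Columns," *Journal of Computer and System Sciences*, 24 (1982).
2. D. S. Hochbaum and J. G. Shanthikumar, "Convex Separable Optimization Is Not Much Harder than Linear Optimization," *Journal of the ACM*, 37 (1990).
3. D. S. Hochbaum, "A Nonlinear Knapsack Problem," *Operations Research Letters*, 17 (1995). For later algorithms see D. V. Gribanov, I. A. Shumilov, and D. S. Malyshev, arXiv:2209.04812. For hardness with power constraints see C. Ari and R. Hildebrand, arXiv:2609.15114.
4. D. S. Hochbaum, "Lower and Upper Bounds for the Allocation Problem and Other Nonlinear Optimization Problems," *Mathematics of Operations Research*, 19 (1994); C. Hunkenschröder, M. Koutecký, A. Levin, and T. A. Vu, "(Near)-Optimal Algorithms for Sparse Separable Convex Integer Programs," IPCO (2025).
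5. A. Basu and T. Oertel, "Centerpoints: A Link between Optimization and Convex Geometry," *SIAM Journal on Optimization*, 27 (2017); A. Basu, "Complexity of Optimizing over the Integers," *Mathematical Programming*, 200 (2023); A. Basu, H. Jiang, P. Kerger, and M. Molinaro, "Information Complexity of Mixed-Integer Convex Optimization," IPCO (2023).

## II. LOWER BOUND

Two conventions are in force in this section:

A1: $n\ge3$, $k=n-1$, and $Y=\{0,1\}^{k-1}$.

A2: $L$ is a nonnegative integer, $T=2\cdot5^L$, and $\delta=1/(40k)$.

A search problem is described first. It is then expressed by convex functions of one variable, and these are placed inside an allocation problem.

To each $y\in Y$ attach a complete binary tree of depth $L$. A "labeling" gives every nonleaf node an owner in $\{1,\ldots,k\}$ and an arrow pointing to one of its children. The nodes reached from a root by following the arrows are "true." Thus each tree has one true leaf.

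A "probe" names an index $i$ and a leaf. The answer lists the nodes owned by $i$ on the path to that leaf, together with their arrows. A node is "closed" until it has been listed and "open" afterward.

**Lemma 1:** Let $L\ge1$, and let all owners and arrows be independent and uniform. If a deterministic strategy makes at most $Q$ probes, the expected number of trees whose true leaf it probes is at most

$$\frac{8Q}{kL}+Q\,2^{-L/2}.$$

**Proof:** Say that a probe makes a "trial" at each closed node on its path. Given the previous answers, the arrows of the closed nodes are independent and uniform. The $j$th closed node on the path is therefore true with probability at most $2^{1-j}$. Hence the expected total number of trials at true nodes is at most $2Q$.

Fix a nonleaf node $\nu$ and the labels of all other nodes. This determines whether $\nu$ is true. Follow the strategy as though $\nu$ were never listed, until it stops or has tried all $k$ indices at $\nu$. Suppose it tries $r$ distinct indices there. Then $\nu$ is opened with probability $r/k$, and the expected number of trials at $\nu$ is at least

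$$\sum_{j=1}^r \frac jk+r\Big(1-\frac rk\Big)\ge\frac r2 .$$

It follows that the expected number of true nodes opened is at most $(2/k)(2Q)$. The expected number of trees with at least $L/2$ open true nodes is thus at most $8Q/(kL)$.

In any other tree, a probe of the true leaf must have passed more than $L/2$ closed nodes. A probe passing that many closed nodes names a true leaf with conditional probability at most $2^{-L/2}$. Q.E.D.

Give each root the interval $[0,T]$. Give the left and right children of a node the second and fourth fifths of its interval.¹ A leaf then has an interval of length 2 with an integer center. Let $t_y$ be the center for the true leaf of tree $y$.

Let $\beta$ and $\gamma$ vanish outside $[0,5]$ and interpolate the values in Table 1 linearly.

**Table 1. VALUES OF TWO AUXILIARY FUNCTIONS**

| $s$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\beta(s)$ | 0 | −3 | −4 | −4 | −3 | 0 |
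| $\gamma(s)$ | 0 | −4 | −3 | −2 | −1 | 0 |

For a nonleaf node $\nu$ of depth $j(\nu)$, let $s_\nu$ be the increasing affine map of its interval onto $[0,5]$. If $i$ owns $\nu$, let $\gamma_{i\nu}(s)$ be $\gamma(s)$ or $\gamma(5-s)$ according as the arrow points left or right. Otherwise let $\gamma_{i\nu}=0$. Summing over the nonleaf nodes of tree $y$, define

$$\varphi_{iy}(t)=\operatorname{dist}(t,[0,T])+\sum_\nu\delta^{j(\nu)+1}\big[\beta(s_\nu(t))+k\gamma_{i\nu}(s_\nu(t))\big].$$

To "mark" tree $y$ is to subtract $\delta^{L+1}\max(0,1-|t-t_y|)$ from $\varphi_{1y}$. Put $\varphi_0=-7k\sum_{j=1}^L\delta^j$.

**Lemma 2:**

(a) Marked or not, $\varphi_{iy}$ is convex and $|\varphi_{iy}(t)|\le|t|$.

(b) If tree $y$ is unmarked, the minimum of $\sum_i\varphi_{iy}$ is $\varphi_0$. If it is marked, the minimum is smaller and is attained only at $t_y$.

(c) A leaf can be assigned to each $t$, independently of the labeling, so that a probe of this leaf with index $i$ determines the unmarked $\varphi_{iy}$ near $t$. Marking has no effect near $t$ unless this leaf is true.

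**Proof:** Both $\beta$ and $\gamma$ are convex on $[0,5]$. A term can therefore have a decrease in slope only at an end of its own interval.

For a node of depth $j$ and interval length $\ell$, this decrease is at most $5(3+4k)\delta^{j+1}/\ell$, which is less than $\delta^j/\ell$. The parent's $\beta$ term has an increase of at least $\delta^j/\ell$ at the same point. At a root, the distance term supplies an increase of 1. The marking term is absorbed in the same way, and distinct nodes have distinct endpoints. Thus $\varphi_{iy}$ is convex. Its extreme slopes are $\pm1$ and it vanishes at 0, which gives (a).

Summed over $i$, the bracket for $\nu$ equals $-7k$ throughout the interval of the child to which its arrow points. The unmarked sum is therefore constant, with value $\varphi_0$, on the interval of the true leaf. By convexity this is its minimum, and (b) follows.

The nodes whose intervals contain $t$ form a chain. Assign to $t$ a leaf whose path contains that chain. All other terms vanish near $t$, proving (c). Q.E.D.

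The constraint is constructed next. Let $w=(1,2,4,\ldots,2^{k-1})$, let $\sigma=|w|^2=(4^k-1)/3$, and put

$$B=\sigma I-2ww^{\mathsf T}.$$

Here $|\cdot|$ is Euclidean length. Denote the columns of $B$ by $b_1,\ldots,b_k$.

**Lemma 3:**

(a) The $b_j$ are orthogonal and have length $\sigma$. For each $i$, the integers $(Bz)_i$, $z\in\{0,1\}^k$, are distinct. In particular, no entry of $B$ is zero.

(b) There are integer vectors $u_1,\ldots,u_k$ of length at most $\sigma\sqrt k$ with the following property.² For an integer $D>k$, put

$$c_j=Db_j+u_{j+1}\quad(j<k),\qquad c_k=b_k.$$

Then there are positive integers $\Delta$ and $a_1,\ldots,a_k\in[\Delta,2\Delta)$ such that the lattice generated by the $c_j$ is $\{z\in\mathbb Z^k: a\cdot z\equiv0 \pmod \Delta\}$.

**Proof:** Direct multiplication gives $B^{\mathsf T}B=\sigma^2I$. Since $\sigma$ is odd, the parity of $(Bz)_i=\sigma z_i-2w_i(w\cdot z)$ determines $z_i$. The value then determines $w\cdot z$, whose binary digits are $z$. This proves (a).

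Choose a basis $u_1,\ldots,u_k$ of $\mathbb Z^k$ such that, for each $j$, its first $j$ members generate the integer points in the span of $b_1,\ldots,b_j$. The coefficient of $b_j$ in $u_j$ is the reciprocal of an integer. Subtracting integer multiples of the earlier $b_i$ makes the other coefficients at most 1 in absolute value. Thus $|u_j|\le\sigma\sqrt k$.

For $\xi\in\mathbb R^{k-1}$ it follows that $|\sum_{j<k}\xi_ju_{j+1}|\le k\sigma|\xi|$. Projecting along $b_k$ gives

$$\Big|\sum_{j<k}\xi_jc_j+tc_k\Big|\ge(D-k)\sigma|\xi|. \tag{4}$$

Hence the $c_j$ are independent.

The vectors $u_1,c_1,\ldots,c_{k-1}$ form a basis of $\mathbb Z^k$, because $c_j-u_{j+1}$ is an integer combination of $u_1,\ldots,u_j$. The quotient of $\mathbb Z^k$ by the lattice is therefore cyclic. Let $\Delta$ be its order, identify it with the integers modulo $\Delta$, and let $a_i$ represent the $i$th unit vector. Q.E.D.

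Take $D=32k\sigma^2T$. For $y\in\mathbb Z^{k-1}$ define

$$q(y)=\sum_{j<k}(y_j-\tfrac12)b_j,\qquad e(y)=\sum_{j<k}(y_j-\tfrac12)u_{j+1},$$

$$p(y,t)=\sum_{j<k}(y_j-\tfrac12)c_j+tc_k=Dq(y)+e(y)+tb_k .$$

For $y\in Y$ put $\eta_y=D^2/16-2D\,q(y)\cdot e(y)/k$, and for real $\xi$ let

$$\psi_{iy}(\xi)=2Dq_i(y)\xi-D^2q_i(y)^2+\eta_y+\varphi_{iy}\Big(\frac{\xi-p_i(y,0)}{B_{ik}}\Big),$$

$$h_i(\xi)=\max\Big\{\xi^2,\ \max_{y\in Y}\psi_{iy}(\xi)\Big\}.$$

Each $h_i$ is convex. It is a parabola with one nearly straight piece inserted for each tree. Let $\Gamma=D^2\sigma^2(k-1)/4+kD^2/16$.

**Lemma 4:**

(a) For each $i$ and $\xi$, at most one $y\in Y$ satisfies $|\xi-Dq_i(y)|<D/2$. For all other $y$, $\psi_{iy}(\xi)<\xi^2$. Also, $\xi^2\le h_i(\xi)\le\xi^2+D^2$ and $h_i(0)=0$.

(b) For $y\in Y$ and every $t$,

$$\sum_ih_i(p_i(y,t))\ge\Gamma+\sum_i\varphi_{iy}(t),$$

with equality if $0\le t\le T$.

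(c) For integer $y\notin Y$ and every $t$, $\sum_ih_i(p_i(y,t))>\Gamma$.

**Proof:** For $y\in Y$ one has $|q(y)|\le\sigma\sqrt k/2$ and $|e(y)|\le\sigma k\sqrt k/2\le D/10$. Hence $3D^2/64\le\eta_y\le5D^2/64$. Write $r=|\xi-Dq_i(y)|$. By Lemma 2(a),

$$\psi_{iy}(\xi)-\xi^2=\eta_y-r^2+\theta,\qquad|\theta|\le r+D/10 .$$

Since $D\ge3200$, this quantity is positive for $r\le D/5$, negative for $r\ge D/2$, and always below $D^2$.

By Lemma 3(a), the numbers $q_i(y)$, $y\in Y$, differ from one another by at least 1. Complementing $y$ changes the sign of $q(y)$, so $|q_i(y)|\ge1/2$. Part (a) follows.

Since $q(y)\cdot b_k=0$, the choice of $\eta_y$ gives

$$\sum_i\psi_{iy}(p_i(y,t))=\Gamma+\sum_i\varphi_{iy}(t).$$

If $0\le t\le T$, then $|p_i(y,t)-Dq_i(y)|\le D/10+\sigma T\le D/5$, so that $h_i=\psi_{iy}$ at this point. This proves (b).

For integer $y\notin Y$, $\sum_j(y_j-\frac12)^2\ge(k+7)/4$. By Eq. 4 the sum in (c) is at least

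$$(D-k)^2\sigma^2\,\frac{k+7}4\ge D^2\sigma^2\,\frac{k-1}4+D^2\sigma^2>\Gamma .$$

Q.E.D.

**Theorem 5:** Let $n\ge3$ and $U\ge2^{20n}$. Every randomized algorithm which solves Eqs. 1, 2, and 3 makes, in the worst case, at least

$$\frac{(n-1)\,2^n\log U}{360}-1$$

evaluations. This holds on a family of instances having one common linear constraint and one common continuous solution. It remains true if evaluations may be made at real points and also report one-sided derivatives.

**Proof:** Take $L=\lceil(\log U)/5\rceil$. Put $\rho=2k\sigma D$, let $x^0=(\rho,\ldots,\rho)\in\mathbb Z^k$, and let $\bar x=x^0+\frac12\sum_{j<k}c_j$. With $a_1,\ldots,a_k$ from Lemma 3, set $a_n=\Delta$ and $P=4nU^2$, and define

$$g_i(x)=a_ix,\qquad m=\rho\sum_{i\le k}a_i+2k\rho\Delta,$$

$$f_i(x)=Pa_ix-h_i(x-\bar x_i)\quad(i\le k),\qquad f_n(x)=Pa_nx .$$

Every nonnegative allocation within the budget satisfies

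$$x_i\le m/\Delta\le4k\rho=512k^3\sigma^35^L\le2^{8n}5^L\le U .$$

The upper bounds in Eq. 3 are thus redundant.

If an integer allocation exhausts the budget, Lemma 3(b) shows that its first $k$ coordinates have the form

$$x^0+\sum_{j<k}y_jc_j+tc_k=\bar x+p(y,t)$$

with $y$ and $t$ integer. Conversely, for $y\in Y$ and integer $t\in[0,T]$, this vector is within distance $\rho$ of $x^0$. It is therefore nonnegative, and a nonnegative integer $x_n$ completes it to an allocation exhausting the budget.

On feasible allocations $0\le\sum_ih_i(x_i-\bar x_i)\le2kU^2<P$. Hence every optimal integer allocation exhausts the budget. If exactly one tree $y^*$ is marked, Lemmas 2 and 4 show that the unique optimum corresponds to $(y^*,t_{y^*})$.

In the continuous problem the return is at most $Pm$. By Lemma 4(a), it equals $Pm$ only at $\bar x$, completed so as to exhaust the budget. This allocation is feasible, being the average of those with $y\in Y$ and $t=0$. It does not depend on the labeling or the marking.

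Now choose the labeling and $y^*$ independently and uniformly. Consider an algorithm making at most $Q$ evaluations, and fix its random choices so that it succeeds with probability at least $1/2$. Let it make one further evaluation, of $f_1$ at its answer.

Run this algorithm on the instance with the same labeling and no mark, stopping it after $Q+1$ evaluations if necessary. By Lemmas 2(c) and 4(a), each evaluation, derivatives included, can be simulated by at most one probe.

If the true leaf of $y^*$ is never probed, the run on the marked instance is identical and its answer is wrong. Since $y^*$ is independent of the unmarked run, Lemma 1 gives

$$\frac12\le\frac{Q+1}{2^{k-1}}\Big(\frac8{kL}+2^{-L/2}\Big).$$

Here $L\ge4n\ge12$, so $kL\le L^2/4\le2^{L/2}$. Therefore $Q+1\ge kL2^{k-1}/18$, which gives the stated bound. Q.E.D.

The lower bound on evaluations also holds under McGill's assumptions of nonnegativity, strict monotonicity, strict concavity of $f_i$, and strict convexity and integrality of $g_i$. Replace $g_i$ by $(nU^2+1)a_ix+x^2$ and $m$ by $(nU^2+1)m+nU^2$. Subtract a sufficiently small common multiple of $x^2$ from each $f_i$, and add a common constant. These changes preserve the feasible integer allocations and the unique optimum.

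---

1. Hiding a minimizer in nested intervals is classical. See A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (1983).
2. The idea of perturbing a lattice so that one congruence defines it is due to A. Paz and C. P. Schnorr, "Approximating Integer Lattices by Lattices with Cyclic Factor Groups," ICALP (1987).

## III. UPPER BOUND

Separability is not used in this section. The standing assumptions are:

B1: $n\ge2$, and $S$ is a nonempty subset of $\{0,\ldots,U\}^n$ with $N$ elements.

B2: $S$ contains every integer point of its convex hull $K$.

In a "cut," the algorithm selects $z\in S$, an adversary selects a closed half-space containing $z$, and the points of that half-space are deleted from $S$. Assumption B2 is preserved. The object is to empty $S$ with few cuts.

The centerpoint method deletes a fraction $2^{-n}$ at each cut. It will be shown that a fraction of order $2^{d-n}/(d+1)$ of a suitable weight can be deleted whenever $N$ is much larger than $U^{d-1}$. The gain comes from $d$ directions in which $S$ is long. Such directions may differ from one part of $S$ to another, and the main task is to separate those parts.

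Write $\#M$ for the number of integer points in $M$. A "parity class" is a residue class of integer vectors modulo 2.

**Lemma 6:** Let $M\subset\mathbb R^n$ be compact, convex, and symmetric about 0.

(a) For each positive integer $j$, $\#M\le(2j)^n\,\#(M/j)$.

(b) If $v$ is an integer vector and $8\cdot4^nv\in M$, then at most $\#M/4$ integer points $u\in M$ have $u+v\notin M$.

**Proof:** If $u,u_0\in M$ are congruent modulo $2j$, then $(u-u_0)/(2j)$ is an integer point of $M/j$. Taking the largest residue class proves (a).

Let $E$ be the set of points described in (b), and suppose it is nonempty. By convexity no two of them differ by a nonzero integer multiple of $v$. At least $|E|/4^n$ of them are congruent modulo 4 to some $u_0\in E$. For these $u$, the vectors

$$(u-u_0)/4+jv,\qquad j=1,\ldots,4^{n+1},$$

are distinct integer points of $M$. Thus $\#M\ge4|E|$. Q.E.D.

The next lemma is the mixed-integer centerpoint theorem, with the parity classes counted explicitly.¹

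**Lemma 7:** Let $X\subset\mathbb Z^n$ be finite, with positive weights of total $\omega>0$. Let $\pi:\mathbb R^n\to\mathbb R^{n-d}$ be linear and map $\mathbb Z^n$ onto $\mathbb Z^{n-d}$. Suppose that $G=\pi(\operatorname{conv}X)\cap\mathbb Z^{n-d}$ meets $p$ parity classes. Then there is a $y\in\operatorname{conv}X$ with $\pi(y)\in G$ such that every closed half-space containing $y$ has weight at least $\omega/((d+1)p)$.

**Proof:** Project the weights by $\pi$. It is first shown that some $g\in G$ lies in no closed half-space of weight less than $\omega/p$. This is trivial if $d=n$.

Otherwise, suppose the contrary, and take a minimal cover of $G$ by such half-spaces. It has more than $p$ members, because it covers $\pi(X)$. The opposite strict inequalities have no common solution in $G$. Relax them one at a time as far as this property permits. For each inequality there is then a point of $G$ which meets it with equality and satisfies all the others strictly. Two of these points have the same parity. Their midpoint belongs to $G$ and satisfies every inequality strictly, a contradiction.

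Fix such a $g$. If $J\subset X$ has weight less than $\omega/p$, then $g\in\operatorname{conv}\pi(X\setminus J)$ by separation. Consider the sets

$$\pi^{-1}(g)\cap\operatorname{conv}(X\setminus J),$$

where $J$ has weight less than $\omega/((d+1)p)$. Any $d+1$ of them intersect. By Helly's theorem they have a common point $y$, and this point has the required property. Q.E.D.

For $x\in K$ define the Macbeath region

$$M(x)=\{u:\ x+u\in K,\ x-u\in K\}.$$

It is compact, convex, and symmetric. For every convex combination of points of $K$,

$$M\Big(\sum_j\lambda_jx_j\Big)\supset\sum_j\lambda_jM(x_j). \tag{5}$$

Give $x\in S$ the weight $\mu(x)=\#M(x)\le N$, and let $\Phi=\mu(S)$. By B2, $\Phi$ counts the ordered pairs of points of $S$ having the same parity. Therefore

$$N^2/2^n\le\Phi\le N^2. \tag{6}$$

A cut cannot increase the weight of a surviving point. It thus reduces $\Phi$ by at least the weight deleted.

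Call $x\in S$ "heavy" if $\mu(x)\ge N/2^{n+1}$. By Eq. 6 the heavy points have total weight at least $\Phi/2$. Put

$$\alpha=4(n+1),\qquad\kappa=4\alpha(8\alpha)^n,\qquad\tau=8n4^n\kappa^n,\qquad A=2^{n+1}(2\tau)^n,$$

and note that $\log A=O(n^3\log n)$.

Heavy points $x$ and $x'$ are "adjacent" if $M(x)\cup M(x')\subset\alpha M(z)$ for some $z\in S$. By Eq. 5, heavy points of the same parity are adjacent. The next lemma shows that a long direction passes from a heavy point to its neighbors.

**Lemma 8:** If $x$ and $x'$ are adjacent, $v$ is an integer vector, and $\kappa v\in M(x)$, then $v\in M(x')$.

**Proof:** Let $z$ be as in the definition of adjacency, and suppose $v\notin M(x')$. The sets

$$jv+M(x')/(2\alpha),\qquad j=0,1,\ldots,2(8\alpha)^n,$$

are then disjoint. They lie in $M(x)/(2\alpha)+M(x')/(2\alpha)\subset M(z)$. By Lemma 6(a), each contains at least $(4\alpha)^{-n}\mu(x')\ge N/(2(8\alpha)^n)$ integer points. This gives $\mu(z)>N$, which is impossible. Q.E.D.

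**Lemma 9:** There are disjoint sets of heavy points, called "clusters," of total weight at least $\Phi/4$, such that points in different clusters are not adjacent. Each cluster has a center from which all its points can be reached in at most $n$ adjacency steps.

**Proof:** The clusters are formed successively.² Among the heavy points which remain, choose a center in a parity class of greatest remaining weight. Let $X_r$ consist of the remaining points within $r$ steps of it.

The set $X_1$ contains at least a fraction $2^{-n}$ of the remaining weight. Hence $\mu(X_{r+1})\le2\mu(X_r)$ for some $r$ with $1\le r\le n$. Make $X_r$ a cluster, remove $X_{r+1}$, and continue. At least half of the weight removed goes into clusters. Q.E.D.

**Theorem 10:** Let $0\le d\le n$, and suppose that $d=0$ or $N>A(U+1)^{d-1}$. There is a $z\in S$ such that every closed half-space $H$ containing $z$ satisfies

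$$\mu(S\cap H)\ge\frac{2^{d-n}}{8(d+1)}\,\Phi .$$

**Proof:** Let $X$ be a cluster with center $x_0$. If $d\ge1$, Lemma 6(a) gives

$$\#(M(x_0)/\tau)\ge N/A>(U+1)^{d-1}.$$

Now $M(x_0)\subset[-U/2,U/2]^n$, and a subspace of dimension $d-1$ contains at most $(U+1)^{d-1}$ integer points of that cube. Hence $M(x_0)/\tau$ contains independent integer vectors $v_1,\ldots,v_d$.

At most $n$ applications of Lemma 8 show that $8n4^nv_j\in M(x)$ for every $x\in X$. Put $Z=\{\sum_j\theta_jv_j:|\theta_j|\le1\}$, with $Z=\{0\}$ if $d=0$. By convexity and Eq. 5,

$$8\cdot4^nZ\subset M(y)\qquad\text{for all }y\in\operatorname{conv}X. \tag{7}$$

Choose a linear map $\pi$ whose kernel is the span of the $v_j$ and which maps $\mathbb Z^n$ onto $\mathbb Z^{n-d}$. Let $G$ and $p=p_X$ be as in Lemma 7. Exactly $2^dp_X$ parity classes of $\mathbb Z^n$ map to classes meeting $G$. Say that $X$ "claims" these classes.

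It is now shown that no class is claimed by two clusters. A class claimed by $X$ contains a point $z$ with $\pi(z)=\pi(y)$ for some $y\in\operatorname{conv}X$. By adding even multiples of the $v_j$, arrange that $z\in y+Z$.

By Eq. 7, $y+2(z-y)\in K$. Thus $z\in S$, and Eq. 5 gives $M(z)\supset M(y)/2$. By Carathéodory's theorem and Eq. 5, $M(y)\supset M(x)/(n+1)$ for some $x\in X$. Therefore

$$M(x)\subset2(n+1)M(z).$$

If another cluster claimed the same class, it would supply points $x'$ and $z'$ in the same way. The midpoint of $z$ and $z'$ would belong to $S$ and would make $x$ and $x'$ adjacent, contrary to Lemma 9.

It follows that $\sum_Xp_X\le2^{n-d}$. Some cluster therefore satisfies

$$\mu(X)/p_X\ge2^{d-n}\Phi/4. \tag{8}$$

Apply Lemma 7 to this cluster to obtain $y$, and choose an integer point $z\in y+Z$. By Eq. 7, $z\in S$.

Let $H$ be a closed half-space containing $z$. It contains $y+v$ for some vertex $v=\sum_j\pm v_j$ of $Z$. Thus $H-v$ contains $y$, and

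$$\mu(X\cap(H-v))\ge\frac{\mu(X)}{(d+1)p_X}. \tag{9}$$

For each $x$ counted here, $x+v\in S\cap H$.

By Eq. 7 and Lemma 6(b), at least half of the integer points $u\in M(x)$ satisfy both $u+v\in M(x)$ and $u-v\in M(x)$. Every such $u$ belongs to $M(x+v)$. Hence $\mu(x+v)\ge\mu(x)/2$. Together with Eqs. 8 and 9, this proves the theorem. Q.E.D.

**Theorem 11:** Every set satisfying B1 and B2 can be emptied by at most

$$48\cdot2^n\ln(U+1)+O(2^nn^3\log n)$$

cuts.

**Proof:** Initially $\Phi\le(U+1)^{2n}$. For $d=n,n-1,\ldots,1$ in turn, use the point given by Theorem 10 as long as $\Phi>A^2(U+1)^{2d-2}$. Its hypothesis holds by Eq. 6. Stage $d$ begins with $\Phi\le A^2(U+1)^{2d}$, so it takes at most

$$1+16(d+1)2^{n-d}\ln(U+1)$$

cuts. Since $\sum_{d\ge1}(d+1)2^{-d}=3$, these stages take at most $n+48\cdot2^n\ln(U+1)$ cuts in all.

Now $\Phi\le A^2$. With $d=0$, at most $1+16\cdot2^n\ln A$ further cuts make $\Phi<1$, and then $S$ is empty. Q.E.D.

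---

1. The parity argument is that of J.-P. Doignon (1973), D. E. Bell (1977), and H. E. Scarf (1977). The factor $d+1$ comes from A. J. Hoffman (1979) and G. Averkov and R. Weismantel (2012). The application to centerpoints is in Basu and Oertel, *op. cit.*
2. This is the standard ball-growing argument. See B. Awerbuch, "Complexity of Network Synchronization," *Journal of the ACM*, 32 (1985).

## IV. RELATIONSHIP BETWEEN SINGLY-CONSTRAINED AND GENERAL PROBLEMS

The two bounds are now combined.

**Theorem 12:** For $n\ge2$ and $U\ge2$, Eqs. 1, 2, and 3 can be solved deterministically with

$$O\big(n2^n(\log U+n^3\log n)\big)$$

evaluations. For $n\ge3$ and $U\ge2^{n^4}$, the worst-case number of evaluations required is $\Theta(n2^n\log U)$, for both deterministic and randomized algorithms. All implied constants are absolute.

**Proof:** Start with $S=\{0,\ldots,U\}^n$ and follow Theorem 11. At the selected point $z$, evaluate $f_i$ and $g_i$ at $z_i$ and at one neighboring integer in the range. This takes at most $4n$ evaluations. Let $r_i$ and $s_i$ be the resulting slopes. By concavity and convexity, every integer $x_i$ in the range satisfies

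$$f_i(x_i)\le f_i(z_i)+r_i(x_i-z_i),\qquad g_i(x_i)\ge g_i(z_i)+s_i(x_i-z_i).$$

If $z$ violates Eq. 2, delete all $x$ with $s\cdot(x-z)\ge0$, since they are infeasible. Otherwise record $z$ and delete all $x$ with $r\cdot(x-z)\le0$, since they are no better than $z$. A zero slope vector deletes all of $S$.

When $S$ is empty, the best recorded point is optimal. If none was recorded, the problem is infeasible. The lower bound follows from Theorem 5, because $n^4\ge20n$ for $n\ge3$. Q.E.D.

Using only $d=0$ in Theorem 10 gives $O(n^22^n\log U)$ evaluations for every $U\ge2$. In the range $2^{20n}\le U<2^{n^4}$, the number required is therefore determined to within a factor of order $n$.

Any known convex constraints may be imposed on the initial set $S$ without changing the upper bound. Thus, in the range of the tight bound, one linear constraint is as costly in evaluations as any number of them.

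Separability may be dropped as well. Consider maximizing a concave function over the integer points of a closed convex subset of $[0,U]^n$. A "first-order query" at an infeasible point returns a separating half-space. At a feasible point it returns the objective value and a supergradient.

**Corollary 13:** For $n\ge2$ and $U\ge2$, every such program can be solved with $O(2^n(\log U+n^3\log n))$ first-order queries, all at integer points. For $n\ge3$ and $U\ge2^{n^4}$, the worst-case number required is $\Theta(2^n\log U)$. This order is attained by separable objectives with one linear constraint.

**Proof:** Each query supplies a cut, so Theorem 11 gives the upper bound. On the instances of Theorem 5, a first-order query can be answered by $n$ evaluations with derivatives. This gives the lower bound. Q.E.D.

These results also limit the method of perturbing a continuous solution. For equal consumption and translated return functions, McGill showed that the continuous solution determines an integer solution. On the instances of Theorem 5, a procedure which is given the continuous solution still needs order $n2^n\log U$ evaluations.

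## V. EXAMPLES

The geometry of Section II can be seen for $n=4$. Here $k=3$, $\sigma=21$, and

$$B=\begin{pmatrix}19&-4&-8\\-4&13&-16\\-8&-16&-11\end{pmatrix}.$$

The points $0$, $b_1$, $b_2$, and $b_1+b_2$ are the corners of a square. The four lines through them parallel to $b_3$ are equally distant from its center, so a sum of squares does not distinguish among them.

The first coordinates of the corners are $0,19,-4,15$. The second are $0,-4,13,9$, and the third are $0,-8,-16,-24$. After magnification by $D$, the relevant parts of the four lines occupy disjoint intervals on every axis. An evaluation can therefore give information about only one line.

The exponential growth has a counterpart when the return functions are given by programs.

**Corollary 14:** From a Boolean formula in $n-2$ variables, one can construct in polynomial time an instance of Eqs. 1, 2, and 3 whose optimal value determines whether the formula is satisfiable. The instance has $n$ alternatives, a linear constraint, and return functions given by Boolean circuits.

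Consequently, under the Strong Exponential Time Hypothesis,¹ there is no $\varepsilon>0$ for which all such instances can be solved in time $2^{(1-\varepsilon)n}$ times a polynomial in the input length.

**Proof:** Use the construction of Theorem 5 with $L=0$ and $U=2^{8n}$. Mark every $y\in Y$ which satisfies the formula. By Lemmas 2 and 4, the optimal value is $Pm-\Gamma+\delta$ if some tree is marked, and $Pm-\Gamma$ otherwise.

The $u_j$ and $a_i$ are computable in polynomial time by integer linear algebra, and all numbers have polynomial length. To evaluate $h_i(\xi)$, one needs only the single $y$, if any, with $|\xi-Dq_i(y)|<D/2$. It is recovered by rounding and by the decoding in the proof of Lemma 3(a). Hence each $f_i$ is computable in polynomial time. Q.E.D.

By contrast, the zero-one knapsack problem can be solved in time $2^{n/2}$ times a polynomial.² Under the same hypothesis, that saving does not extend to concave return functions given by circuits.

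---

1. The hypothesis states that for each $\varepsilon>0$ there is a clause width for which satisfiability of formulas in $r$ variables cannot be decided in time $O(2^{(1-\varepsilon)r})$. See R. Impagliazzo and R. Paturi, "On the Complexity of k-SAT," *Journal of Computer and System Sciences*, 62 (2001).
2. E. Horowitz and S. Sahni, "Computing Partitions with Applications to the Knapsack Problem," *Journal of the ACM*, 21 (1974).
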